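\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\lbc}{\textsf{LBC}}
\newcommand{\PNP}{\mathsf{P}=\mathsf{NP}}
\newcommand{\eps}{\varepsilon}

\title{Hardness of Clustering with Lower Bounds:\\
One Gadget on the Square Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The \textsf{LowerBoundedCenter} (\lbc) problem asks for a partition
  of a point set into clusters of at least $\lambda$ points, each
  centered at an input point, that minimizes the largest radius. Ene,
  Har-Peled and Raichel showed that in the Euclidean plane it is
  NP-hard to approximate within $\sqrt{13}/2\approx 1.80$. We give a
  short proof of this theorem. It uses one gadget, a row of seven grid
  locations, whose analysis is a count of points. The same proof rules
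  out every factor below $2$, which is best possible.
\end{abstract}

\section{Introduction}

In $k$-center clustering one minimizes the largest radius of a
cluster, given a budget on the number of clusters. In some
applications, such as anonymizing data, the number of clusters is
immaterial, and what matters is that none of them is small.

\paragraph*{Lower bounded center clustering.}
This leads to the following problem, also known as $r$-gather.

\begin{problem}[\lbc]\label{prob:lbc}
  Given a finite point set $P$ and an integer $\lambda$, choose centers
  $C\subseteq P$ and assign every point of $P$ to a center, so that
  each center receives at least $\lambda$ points (its \emph{cluster}).
  Minimize the \emph{price}, that is, the largest distance from a point
  to its assigned center.\footnote{This is the definition in the
  abstract of \cite{EHR13}. Problem~3.1 there says ``nearest'' center;
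  read literally, this would make the price independent of the
  assignment.}
\end{problem}

Aggarwal et al.\ \cite{APF10} gave a $2$-approximation for every metric
space, and showed that this is optimal for general metrics. Ene,
Har-Peled and Raichel \cite[Theorem~4.1]{EHR13}, building on the
$k$-center reduction of Feder and Greene \cite{FG88}, obtained the
hardness factor $\sqrt{13}/2$ in the plane. They simulate a planar
1-in-3 formula by wires, signal starters, splitters and hexagonal
clause gadgets. The spacing is adjusted to fix parities, and the
constant comes from the geometry of a $120^\circ$ junction. Their
analysis is phrased in terms of disks that need not be centered at
input points.

Zeng et al.\ \cite{ZTJ17} measure a planar cluster by its smallest
enclosing disk or by its diameter. They obtain larger constants for
these two measures, by simulating planar circuits. Van Dijk et al.\
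\cite{DKP26} recently reused that reduction for graph metrics.

\subsection{Our Results}

We prove that \lbc\ in the plane is hard to approximate within $2-\eps$
(Theorem~\ref{thm:main}). This contains the theorem of \cite{EHR13},
and matches the algorithm of \cite{APF10}.

The proof needs no geometric analysis of junctions. Every edge of a
grid graph receives the same gadget, which uses up all of its own
points, except for a leftover at one of its two ends. A vertex is a
pile of points that must collect enough leftovers to form a cluster.
Variables, clauses and bends differ only in the size of the pile. Right
angles are harmless, and the length of a wire is irrelevant.

Two of the ideas are borrowed. A row of points that can be grouped in
two ways is the wire of \cite{FG88,EHR13}. Encoding a formula by
orienting edges of weights $1$ and $2$ is familiar from constraint
logic \cite{HD09} and graph balancing \cite{EKS14}; we prove the little
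we need of it. Our contribution is the gadget that links orientations
to clusterings. The only results used without proof are the hardness of
planar 3SAT and the existence of grid drawings.

\paragraph*{Paper organization.}
Section~\ref{sec:hard} contains the whole proof.
Appendix~\ref{apx:free} is not needed for it. There we show that the
same scheme gives the factor $\sqrt{13}/2$ also when centers may be
placed anywhere.

\section{Hardness of Approximation}\label{sec:hard}

\begin{theorem}\label{thm:main}
  Fix $0<\eps<1$. Unless $\PNP$, no polynomial time algorithm
  approximates \lbc\ in the Euclidean plane within a factor of
  $2-\eps$, even for $\lambda=5$. In particular, none achieves the
  factor $\sqrt{13}/2$.
\end{theorem}

\subsection{The Setting}

The \emph{incidence graph} of a CNF formula joins each variable to the
clauses containing it. We use two standard facts.
\begin{enumerate}
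\item[(A)] Satisfiability is NP-hard for formulas with a planar
  incidence graph, in which each clause has at most three literals, and
  each variable occurs in exactly three clauses, twice positively and
  once negatively \cite{Lic82,DJP94}.\footnote{To get this form from
  planar 3SAT, repeatedly discard a variable that occurs once, along
  with its clause. Replace the occurrences of each remaining variable,
  in their cyclic order in the embedding, by new variables
  $x_1,\dots,x_k$, and add the clauses $\neg x_i\vee x_{i+1}$, with
  indices modulo $k$. Finally, negate every variable that has two
  negative occurrences.}
\item[(B)] A planar graph of maximum degree at most $4$ can be drawn,
  in polynomial time, on an integer grid of polynomial size. Its
  vertices become distinct grid points, and its edges become grid paths
  that meet only at common endpoints \cite{Val81,TT89}.
\end{enumerate}

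Let $\phi$ be a formula as in (A), and draw its incidence graph using
(B). Each variable starts two \emph{positive} paths and one
\emph{negative} path. Let $H$ be the graph whose vertices are all the
grid points of the drawing, and whose edges are its unit segments. The
first edge of each positive path has \emph{weight} $1$, and all other
edges have weight $2$. The \emph{demand} $d(v)$ of a vertex $v$ is $2$
if $v$ is a variable, and $1$ otherwise. An orientation of $H$ is
\emph{feasible} if, for every vertex $v$, the total weight
$\mathrm{in}(v)$ of the edges entering $v$ is at least $d(v)$.

\subsection{The Gadget}

\paragraph*{Edges.}
Set $\lambda=5$ and scale $H$ by $8$. For now, several points may share
a location, called a \emph{site}; they are separated at the very end.
An edge $uv$ of weight $w$ has seven interior grid points
$s_1,\dots,s_7$, listed from $u$ to $v$. Put points on them as follows:
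\[
\begin{array}{l|ccccccc}
  \text{site}             & s_1 & s_2 & s_3 & s_4 & s_5 & s_6 & s_7\\ \hline
  \text{number of points} & w   & 4-w & 1   & w   & 1   & 4-w & w
\end{array}
\]
The row is symmetric. Any three consecutive sites hold exactly five
points, except for the middle three, which hold $w+2<5$. The gadget has
two intended \emph{states}, each consisting of two clusters, shown as
boxes:
\[
\begin{array}{ll}
  \text{toward $u$:} &
  \quad s_1\quad \boxed{s_2\ \ s_3\ \ s_4}\quad \boxed{s_5\ \ s_6\ \ s_7}\\[2mm]
  \text{toward $v$:} &
  \quad \boxed{s_1\ \ s_2\ \ s_3}\quad \boxed{s_4\ \ s_5\ \ s_6}\quad s_7
\end{array}
\]
Thus a state is a direction for the edge, and it leaves $w$ points over
at distance $1$ from the head.

\paragraph*{Vertices.}
Put $5-d(v)$ points on each vertex $v$. This completes the multiset
$P$, which is computed in polynomial time. Once every gadget is in a
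state, the \emph{group} of $v$ consists of the points at $v$ and the
leftovers of the edges entering $v$. Its size is
\begin{equation}\label{eq:group}
  5-d(v)+\mathrm{in}(v).
\end{equation}

\subsection{Analysis}

\begin{lemma}\label{lem:orient}
  The formula $\phi$ is satisfiable if and only if $H$ has a feasible
  orientation.
\end{lemma}

\begin{proof}
  Given a satisfying assignment, direct each path toward its clause if
  its literal is true, and toward its variable otherwise. Every clause,
  and every interior vertex of a path, receives an edge. A true
  variable receives one edge of weight $2$, and a false variable
  receives two edges of weight $1$.

  Given a feasible orientation, make a variable true exactly when the
  first edge of its negative path enters it. Consider a clause. Some
  edge enters it, on a path from a variable $x$. Each interior vertex
  of this path needs an incoming edge, so the whole path is directed
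  away from $x$. If the path is negative, then $x$ is false. If it is
  positive, then $x$ can meet its demand only by using its negative
  path, so $x$ is true. Either way the clause is satisfied.
\end{proof}

\begin{lemma}\label{lem:gap}
  If $H$ has a feasible orientation, then $P$ has a clustering of price
  at most $1$. If $P$ has a clustering of price less than $2$, then $H$
  has a feasible orientation.
\end{lemma}

\begin{proof}
  Given a feasible orientation, put each gadget in the corresponding
  state. Center each box at a point of its middle site, and the group
  of $v$ at a point of $v$. By \eqref{eq:group}, every group has at
  least five points.

  Now take a clustering of price less than $2$, and fix an edge. For
  $2\le i\le 6$, the only sites at distance less than $2$ from $s_i$
  are $s_{i-1},s_i,s_{i+1}$, since the rest of the drawing is at
  distance at least $2$ from $s_i$. In particular, no center is at
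  $s_4$, as it would have fewer than five points within reach.

  A point at $s_4$ is therefore served from $s_3$ or $s_5$; by symmetry,
  say from $s_3$. That center has exactly five points within reach, so
  its cluster is all of $s_2,s_3,s_4$. The point at $s_5$ is then served
  from $s_5$ or $s_6$. A center at $s_5$ has only $5-w$ points still
  available. So the center is at $s_6$, and its cluster is all of
  $s_5,s_6,s_7$.

  Hence every gadget is in one of its two states, and this orients $H$.
  The remaining points form the groups. Different groups are at
  distance at least $6$, while a cluster has diameter less than $4$. So
  each group, being nonempty, contains a whole cluster. By
  \eqref{eq:group}, $\mathrm{in}(v)\ge d(v)$ for every $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By the two lemmas, the optimal price for $P$ is at most $1$ if $\phi$
  is satisfiable, and at least $2$ otherwise. To make the points
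  distinct, fix a rational $0<\delta\le\eps/3$, and shift the $j$th
  point of each site by $(j\delta/4,0)$. As $j\le 4$, each distance, and
  hence the price of each clustering, changes by at most $\delta$. The
  optimal price is now at most $1+\delta$ in the first case, and at
  least $2-\delta$ in the second. Since $(2-\eps)(1+\delta)<2-\delta$,
  a $(2-\eps)$-approximation decides whether $\phi$ is satisfiable.
\end{proof}

\section{Conclusions}

Together with \cite{APF10}, Theorem~\ref{thm:main} shows that the
approximation threshold of \lbc\ in the plane is exactly $2$, as it is
in general metrics. The proof works for every fixed $\lambda\ge5$: put
$\lambda-1-w$ points on $s_2$ and on $s_6$, and $\lambda-d(v)$ points
on $v$. It does not give the factor $2$ for $\lambda\in\{3,4\}$, or for
unrestricted centers.

\appendix
\section{Unrestricted Centers}\label{apx:free}

The analysis in \cite{EHR13} uses freely placed disks and $\lambda=4$.
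We recover the bound in that setting too, with a gadget of three sites.
See \cite{ZTJ17} for a larger constant.

\begin{theorem}
  If the centers in Problem~\ref{prob:lbc} may be any points of the
  plane, then there is no polynomial time $\sqrt{13}/2$-approximation,
  even for $\lambda=4$, unless $\PNP$.
\end{theorem}

\begin{proof}
  Scale the drawing given by (B) by $3$, and make the two positive paths
  of each variable leave it at a right angle. If they leave $(0,0)$ to
  the left and to the right, say, and the negative path leaves
  downward, replace the edge to $(-1,0)$ by the detour through $(0,1)$
  and $(-1,1)$. Define $H$ from this drawing as before, but use weight
  $3$ in place of weight $2$. Demands are at most $2$, so
  Lemma~\ref{lem:orient} is unaffected.

  Scale $H$ by $4$. Put $4-d(v)$ points on each vertex $v$, and
  $w,\,4-w,\,w$ points on the three interior grid points of each edge of
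  weight $w$. Call the outer two of these sites \emph{ports}. At each
  variable, choose coordinates in which the variable is the origin and
  its two positive ports are $(1,0)$ and $(0,1)$. Move these ports to
  $p=(0.91,0.2)$ and $q=(0.2,0.91)$. Each moves by less than $0.22$.

  Suppose there is a clustering of price less than $1$, so that all
  clusters have diameter less than $2$. The only other sites at
  distance less than $2$ from the middle of an edge are its own two
  ports, because $\sqrt5-0.22>2$. These two ports are at distance at
  least $2$ from each other. Hence the middle site and one entire port
  form a cluster. Direct the edge toward the other port. The cluster of
  a point at a vertex $v$ can now use only $v$ and the adjacent ports of
  edges entering $v$. So $4-d(v)+\mathrm{in}(v)\ge4$, the orientation is
  feasible, and $\phi$ is satisfiable.

  Conversely, let $\phi$ be satisfiable, and take the orientation built
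  in the proof of Lemma~\ref{lem:orient}. Form clusters as follows.
  \begin{itemize}
  \item The middle site of each edge joins the port at its tail. The
    squared radius is at most $\|p-(2,0)\|^2/4=0.307025$.
  \item A true variable, or an interior vertex of a path, joins the
    port of its only incoming edge. The radius is $1/2$.
  \item A clause has one to three incoming edges, whose ports hold three
    points each. Distribute the three points of the clause among these
    ports, at least one to each. The radii are $1/2$.
  \item A false variable joins $p$ and $q$. With center $(0.39,0.39)$,
    the squared radius is $0.3065$.
  \end{itemize}
  Every cluster has at least four points, and the price is at most
  $\sqrt{0.3071}<2/\sqrt{13}$. The ratio between the two cases thus
  exceeds $\sqrt{13}/2$ by a constant. It still does after coinciding
  points are separated as in the proof of Theorem~\ref{thm:main}, for a
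  small enough constant $\delta$.
\end{proof}

\end{document}
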